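\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Gradients of a perturbed convex function and its $\Gamma$-regularization]{The Distance Between the Gradients of a Perturbed Convex Function and its $\Gamma$-regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lachand-Robert and Peletier proved that a compactly supported Lipschitz perturbation $u+th$ of a strictly convex function lies within $o(t)$ of its $\Gamma$-regularization, and Liu showed that smoothness of $u$ does not improve this. We ask the same question about the gradients. In the plane, the Dirichlet integral of the difference is $o(t^{3/2})$ whenever $u\in C^{3,1}$. This is optimal even for smooth $u$ and $h$, and we also find the optimal rate in each H\"older class between $C^{1,1}$ and $C^{3,1}$. In higher dimensions the exponent $3/2$ persists for smooth $u$, up to an arbitrarily small loss, but the number of derivatives required tends to infinity with the dimension.
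\end{abstract}

\maketitle

\section{Introduction}

Newton's problem of the body of least resistance asks for the minimum of
\begin{equation}\label{newton}
\int_\Omega f(\nabla u)\,dx,\qquad f(P)=\frac1{1+|P|^2},
\end{equation}
among convex functions on a planar domain with values in a given interval. Lachand-Robert and Peletier \cite{lrp} proved, for a class of non-convex integrands containing this one, that a minimizer is strictly convex on no open set. The basic obstacle is that a variation $u+th$ need not be convex. Their remedy was to convexify it. (For a different family of variations, see Plakhov \cite{pl}.)

\begin{definition}
Throughout, $\Omega\subset\R^n$ is bounded, open and convex, $u\in C(\bar\Omega)$ is strictly convex in $\Omega$, and $h$ is Lipschitz with compact support in $\Omega$. For $t>0$ put $u_t=u+th$. The \textbf{$\Gamma$-regularization} $u_t^{**}$ is the upper envelope of the affine minorants of $u_t$ on $\Omega$. We write
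$$w_t=u_t-u_t^{**}\ge0 .$$
\end{definition}

The size of $w_t$ in the uniform norm is known.

\begin{theorem}[{\cite[Lemma 2]{lrp}, \cite{liu}}]\label{old}
Let $n=2$. Then $\|w_t\|_{L^\infty}=o(t)$ as $t\searrow0$. For any positive $\phi$ with $\phi(t)\searrow0$ as $t\searrow0$, there is a pair $u,h$ on the unit disk, with $u$ smooth, such that $\liminf_{t\searrow0}w_t(0)/(t\phi(t))>0$.
\end{theorem}

The second assertion, due to Liu, refutes the bound $O(t^2)$ that Lachand-Robert and Peletier had expected. However, the functional \eqref{newton} sees only gradients. In a second variation along $u_t^{**}$, the quadratic term is governed by the Dirichlet integral $\int|\nabla w_t|^2$. This might well be $O(t^2)$ although $w_t$ is not, and in dimension one it is, since there $|w_t'|\le 2t\,\Lip(h)$. Liu's example rests on a one-dimensional mechanism, so it leaves open the following question: \emph{how fast does $\nabla w_t$ tend to zero?}

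Known results give the exponent $\frac12$. Indeed, $z_t=u_t^{**}-u$ satisfies $z_t/t\to h$ uniformly by Theorem \ref{old}, so
$$\int|\nabla z_t|^2=-\int z_t\,d(\Delta u_t^{**}-\Delta u)=o(t),$$
that is, $\|\nabla w_t\|_{L^2}=o(t^{1/2})$. For smooth $u$ and $h$, interpolation with the $C^{1,1}$ regularity of convex envelopes \cite{gr,kk} gives the same exponent in $L^\infty$. That regularity cannot be raised to $C^2$, however smooth the data are, and we know of no earlier estimate that goes beyond $\frac12$ for general smooth strictly convex $u$.

We show that the truth lies strictly between these bounds and the one-dimensional one. In the plane,
$$\int_\Omega|\nabla w_t|^2\,dx=o(t^{3/2})\qquad\text{if }u\in C^{3,1}_{loc}(\Omega),$$
and neither the rate nor the H\"older class can be improved. In particular, the difference quotients $(u_t^{**}-u)/t$ can be unbounded in $H^1$ for smooth $u$ and $h$. For smooth $u$ we obtain $O(t^{3/2-\epsilon})$ in every dimension. With finitely many derivatives the answer depends on the dimension: for instance, the displayed estimate is false for $n\ge6$.

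The planar proof uses a partial Legendre transform and a dyadic expansion to reduce the problem to non-negative functions of one variable. These are treated by rescaling, in the manner of Glaeser \cite{gl} and Fefferman--Phong \cite{fp}. The order four is also critical in a related problem, the smoothness of the sum of two plane convex sets; see Boman \cite{bo}. In higher dimensions we use Yomdin's idea \cite{yo} of replacing a smooth function by its Taylor polynomials on small cubes.

\section{Main Results}

If $k=m+\beta$ with $m\ge0$ an integer and $0<\beta\le1$, we write $\Lip^k=C^{m,\beta}$, and $[f]_k$ for the $\beta$-H\"older seminorm of $D^mf$. Thus $\Lip^2=C^{1,1}$ and $\Lip^4=C^{3,1}$.

\begin{theorem}\label{plane}
Let $n=2$, $2\le k\le4$ and $u\in\Lip^k_{loc}(\Omega)$. Then for $1\le p\le\infty$,
$$\|\nabla w_t\|_{L^p(\Omega)}=o(t^\gamma),\qquad \gamma=\min\Big\{1-\frac1k,\ \frac12+\frac1{2p}\Big\}.$$
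In particular $\int_\Omega|\nabla w_t|^2=o(t^{2-2/k})$.
\end{theorem}

\begin{theorem}\label{smooth}
Let $n\ge2$ and $u\in C^\infty(\Omega)$. Then for $1\le p\le\infty$ and every $\epsilon>0$,
$$\|\nabla w_t\|_{L^p(\Omega)}=O\big(t^{\frac12+\frac1{2p}-\epsilon}\big).$$
\end{theorem}

\begin{theorem}\label{sharp}
Let $\Omega$ be the unit ball of $\R^n$, $n\ge2$. There is $h\in C_c^\infty(\Omega)$ with the following properties, for any positive function $\phi$ with $\phi(t)\to0$ as $t\searrow0$.
\begin{enumerate}
\item[(a)] There is a strictly convex $u\in C^\infty(\bar\Omega)$ such that, for all $1\le p\le\infty$,
$$\liminf_{t\searrow0}\frac{\|\nabla w_t\|_{L^p}}{t^{\frac12+\frac1{2p}}\phi(t)}>0 .$$
\item[(b)] For every real $k\ge2$ there is a strictly convex $u\in\Lip^k(\bar\Omega)$ such that
$$\limsup_{t\searrow0}\frac{\|\nabla w_t\|_{L^1}}{t^{1-\frac1k}\phi(t)}>0 .$$
\item[(c)] If $n\ge3$, then for every integer $k\ge3$ there is a strictly convex $u\in\Lip^k(\bar\Omega)$ such that
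$$\limsup_{t\searrow0}\frac{\|\nabla w_t\|_{L^1}}{t^{\frac12+\frac{k-1}{2(k+n-3)}}\phi(t)}>0 .$$
\end{enumerate}
\end{theorem}

By (a) and (b), Theorem \ref{plane} is optimal for every pair $(k,p)$ that it covers, and by (a) so is the exponent $\frac12+\frac1{2p}$ in Theorem \ref{smooth}. The exponent in (c) is less than $\frac34$ when $k<n-1$, and it tends to $\frac12$ as $n\to\infty$. We do not decide whether $\epsilon$ can be removed when $n\ge3$ and $1<p<\infty$. Nor do we determine the exact exponent for finite $k>2$ when $n\ge3$, or for finite $k>4$ when $n=2$ and $p<2$.

In proving the upper bounds we may assume $\Lip(h)\le1$. Note that $\nabla w_t=0$ a.e.\ on $\{w_t=0\}$, and that $|\nabla w_t|\le|\nabla u-\nabla u_t^{**}|+t$ a.e.

\subsection{Contact points}

\begin{claim}\label{contact}
Let $u\in\Lip^2_{loc}(\Omega)$. There are $\rho_t\to0$ such that the following holds for small $t$. If $w_t(x)>0$ and $P=\nabla u_t^{**}(x)$ exists, then $\dist(x,\supp h)\le\rho_t$, and $x$ is a convex combination of points $x_0,\dots,x_n$ with
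$$|x_i-x|\le\rho_t,\qquad|\nabla u(x_i)-P|\le t .$$
Moreover $\|\nabla w_t\|_{L^\infty}=o(t^{1/2})$.
\end{claim}

\begin{proof}
By Carath\'eodory's theorem, $(x,u_t^{**}(x))$ is a convex combination, with positive weights, of points $(x_i,u_t(x_i))$, $x_i\in\bar\Omega$, $0\le i\le n$, not necessarily distinct. The tangent plane $l$ of $u_t^{**}$ at $x$ satisfies $l\le u_t$, with equality at each $x_i$. Hence $|u-l|\le t\|h\|_\infty$ on the convex hull $F$ of the $x_i$. The set $F$ meets $\supp h$, since otherwise $w_t(x)=0$ by convexity of $u$.

The diameters of these sets tend to zero uniformly as $t\to0$. Otherwise a limit would give a segment meeting $\supp h$ on which $u$ is affine. Let $\rho_t\to0$ be a positive bound for them. For small $t$ the $x_i$ are interior minimum points of $u+th-l$, so $|\nabla u(x_i)-P|\le t$.

Let $v\ge0$ be $u$ minus its tangent plane at $x_0$. Then $v(x_i)\le\nabla v(x_i)\cdot(x_i-x_0)\le2t\rho_t$, so $v(x)\le2t\rho_t$. As $D^2v$ is bounded on a ball of fixed radius about $x$, non-negativity gives $|\nabla v(x)|\le C\sqrt{t\rho_t}$. Thus $|\nabla u(x)-P|\le t+C\sqrt{t\rho_t}$.
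\end{proof}

\subsection{An estimate for chords in the plane}

In this subsection
$$2<k\le4,\qquad \alpha=k-2,\qquad p=k/\alpha=1+2/\alpha,$$
and $u=u(\xi,y)$ is a convex function on $\R^2$ with $\|D^2u\|_\infty+[D^2u]_\alpha\le M$. Positive constants $c,C$ depend only on $k$ and $M$.

Call a segment $[A,B]$ a \emph{$t$-chord} if $|\nabla u(A)-\nabla u(B)|\le t$. Call it a \emph{unit} $t$-chord if, in addition, it is the graph of an affine function $\sigma$ on $[a,b]$ with $|\sigma'|\le1$ and $1\le b-a\le2$; then $A$ denotes its left end. Let $H(r,y)$ be the supremum of $|u_y(r,y)-u_y(A)|$ over the unit $t$-chords through $(r,y)$. Empty suprema are zero. The function $H$ is upper semicontinuous. Our aim is the following bound.

\begin{claim}\label{chord}
For all $t>0$, $r\in\R$ and all intervals $I$ of length one,
$$\int_IH(r,y)^p\,dy\le Ct^{1+1/\alpha}.$$
\end{claim}

Fix $r$ and $I$. Adding a small multiple of $\xi^2+y^2$ to $u$ turns unit $t$-chords into unit $2t$-chords, and changes $u_y(r,y)-u_y(A)$ arbitrarily little. So we may assume that $u$ is uniformly convex. Define $Y(\xi,q)$ by $u_y(\xi,Y)=q$, and put
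$$V(\xi,q)=\min_y\{u(\xi,y)-qy\},\qquad\lambda(\xi,q)=u_{yy}(\xi,Y(\xi,q)).$$
Then $V$ is convex in $\xi$, $V_q=-Y$ and $Y_q=1/\lambda$.

We need two local facts. With $\lambda=u_{yy}(\xi,y_0)$ and $q_0=u_y(\xi,y_0)$,
\begin{gather}
\tfrac12\lambda\le u_{yy}(\xi,y)\le2\lambda\qquad\text{for }|y-y_0|\le c\lambda^{1/\alpha},\label{G1}\\
\tfrac12\lambda\le\lambda(\xi,\cdot)\le2\lambda,\quad[V_{qq}(\xi,\cdot)]_\alpha\le C\lambda^{-k}\qquad\text{on }\{|q-q_0|\le c\lambda^{1+1/\alpha}\}.\label{G2}
\end{gather}
To see this, consider $F(z)=\lambda^{-k/\alpha}u(\xi,y_0+\lambda^{1/\alpha}z)$. It satisfies $F''(0)=1$ and $[F'']_\alpha\le M$. If $\alpha>1$, then $F''(\pm1)\ge0$ also gives $|F'''(0)|\le1+M$. So on a fixed interval about $0$ we have $\frac12\le F''\le2$, and $F''$ is bounded in $\Lip^\alpha$. Hence $1/(F''\circ(F')^{-1})$ is bounded in $\Lip^\alpha$ on a fixed interval about $F'(0)$. Scaling back gives \eqref{G1} and \eqref{G2}.

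A \emph{triple of step $\eta$}, where $\eta\in\{2^{-3},2^{-4},\dots\}$, is a set $\Delta=\{\xi-\eta,\xi,\xi+\eta\}\subset\eta\Z$. Write $\delta_\Delta Z=Z(\xi-\eta)-2Z(\xi)+Z(\xi+\eta)$, and put
$$J_\Delta(q)=\delta_\Delta V(\cdot,q)\ge0,\qquad\Lambda_\Delta(q)=\min_{\xi'\in\Delta\cup\{r\}}\lambda(\xi',q),\qquad S_\Delta(q)=\Lambda_\Delta(q)\,|J_\Delta'(q)| .$$
These functions do not depend on any chord. We first show that one of them detects each large value of $H$.

\begin{claim}\label{witness}
Let $(r,y)$ lie on a unit $t$-chord $[A,B]$, and let $q=u_y(A)$. Suppose that
$$s:=|u_y(r,y)-q|\ge Kt^{1-1/k},$$
where $K$ is large enough in terms of $k$ and $M$. Then $|y-Y(r,q)|\le\min\{1,4s/\lambda(r,q)\}$, and there is a triple $\Delta\subset[r-2,r+2]$, of some step $\eta$, with
$$J_\Delta(q)\le C_1t\eta,\qquad\Lambda_\Delta(q)\ge cK^2t^{\alpha/k},\qquad S_\Delta(q)\ge c\eta^{1/8}s .$$
The constants $c$ and $C_1$ depend only on $k$ and $M$.
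\end{claim}

\begin{proof}
Since $s\le C$, we have $t\le1$. Put $\tau=t^{1/k}$, $d(\xi)=\min\{\xi-a,b-\xi\}$ and $d=d(r)$. Then $0<d\le1$, because $s>t$.

Let $v\ge0$ be $u$ minus its tangent plane at $A$. The function $v_0(\xi)=v(\xi,\sigma(\xi))$ is convex on $[a,b]$, with $v_0(a)=0$ and $0\le v_0'\le2t$. For $\xi\in[a,b]$ set
$$g_\xi(z)=v(\xi,\sigma(\xi)+z)-v_0(\xi),\qquad e_\xi=g_\xi'(0),\qquad\lambda_\xi=g_\xi''(0),$$
so that $|e_r|=s$. Since $u$ lies above its tangent planes at both $A$ and $B$,
$$g_\xi(z)\ge-2t\,d(\xi)-t|z| .$$
On the other hand, \eqref{G1} at the point $\sigma(\xi)+z$ gives $g_\xi''(z)\le2\lambda_\xi+C|z|^\alpha$, whence
\begin{equation}\label{upper}
g_\xi(z)\le e_\xi z+\lambda_\xi z^2+C|z|^k .
\end{equation}
Together these yield
\begin{equation}\label{e}
|e_\xi|\le t+2t\,d(\xi)/z+\lambda_\xi z+Cz^{k-1}\qquad(z>0).
\end{equation}

\emph{Step 1: $u_{yy}$ is large along the whole chord.}
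Take $\xi=r$ and $z=8td/s\le8\tau/K$ in \eqref{e}. The terms on the right other than $\lambda_rz$ add up to at most $s/2$. Therefore
\begin{equation}\label{lr}
\lambda_r\ge\frac{s^2}{16td}\ge\frac{K^2\tau^\alpha}{16d}.
\end{equation}
As $\lambda_r\le M$ and $\tau^\alpha\ge\sqrt t$, it follows that $d\ge4\sqrt t$.

Let $\kappa(\xi)=\frac{r-a}{\xi-a}$ for $\xi\ge r$ and $\kappa(\xi)=\frac{b-r}{b-\xi}$ for $\xi\le r$, so that $d/2\le\kappa\le1$. The point $(r,\sigma(r)+\kappa z)$ is a convex combination of $(\xi,\sigma(\xi)+z)$, with weight $\kappa=\kappa(\xi)$, and an end of the chord. Since $v$ is convex and $v_0'$ varies by at most $2t$,
$$g_r(\kappa z)\le\kappa g_\xi(z)+2td .$$
Add these inequalities for $z=\pm\tau$ and divide by $\kappa$. On the left, $g_r''\ge\lambda_r/2$ on $[-\tau,\tau]$ by \eqref{G1} and \eqref{lr}. On the right use \eqref{upper}. We get $\kappa\lambda_r\le4\lambda_\xi+C\tau^\alpha$. But $\kappa\lambda_r\ge K^2\tau^\alpha/32$ by \eqref{lr}, so
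\begin{equation}\label{lx}
\lambda_\xi\ge\tfrac18\kappa(\xi)\lambda_r\ge cK^2\tau^\alpha\qquad(a\le\xi\le b).
\end{equation}

\emph{Step 2: the curve $\{u_y=q\}$ stays near the chord.}
By \eqref{G1} and \eqref{lx}, $\lambda_\xi/2\le g_\xi''\le2\lambda_\xi$ on $[-\tau,\tau]$. So the last term of \eqref{e} can be dropped when $z\le\tau$. Choosing $z=(t\,d(\xi)/\lambda_\xi)^{1/2}$ gives
\begin{equation}\label{e2}
|e_\xi|\le t+3\sqrt{t\,d(\xi)\lambda_\xi},
\end{equation}
which is obvious at the two ends. In particular $|e_\xi|/\lambda_\xi\le C\tau/K<\tau/2$. Hence the minimum point $Z(\xi)=Y(\xi,q)-\sigma(\xi)$ of $g_\xi$ lies in $[-\tau,\tau]$, and
\begin{equation}\label{Z}
\tfrac12|e_\xi|\le\lambda_\xi|Z(\xi)|\le2|e_\xi|,\qquad\tfrac12\lambda_\xi\le\lambda(\xi,q)\le2\lambda_\xi .
\end{equation}
This proves the bound on $|y-Y(r,q)|=|Z(r)|$. With \eqref{lx}, it also proves the bound on $\Lambda_\Delta(q)$ for every triple in $[a,b]$.

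Next, $t/\lambda_\xi\le\tau^2\le\sqrt t$, so \eqref{e2} gives
$$0\le-\min g_\xi\le e_\xi^2/\lambda_\xi\le Ct\big(\sqrt t+d(\xi)\big).$$
Put $a'=a+\sqrt t$ and $b'=b-\sqrt t$. Then $a'<r<b'$ and $b'-a'\ge\frac12$. The function $v_0(\xi)+\min g_\xi$ differs from $V(\xi,q)$ by an affine function, so it is convex. Its difference quotients over $[a,a']$ and $[b',b]$ are at most $Ct$ in absolute value. It is therefore $Ct$-Lipschitz on $[a',b']$, and $J_\Delta(q)\le C_1t\eta$ for every triple $\Delta\subset[a',b']$ of step $\eta$. From now on we consider only triples in $[a',b']$.

\emph{Step 3: dyadic expansion of $Z$.}
The remaining argument is symmetric in the two ends, so assume $d=r-a$. Then $\kappa\ge\frac12$ on $[a,r]$. The functional
$$LZ=Z(r)-Z(a')-\omega\big(Z(b')-Z(a')\big),\qquad\omega=\frac{r-a'}{b'-a'}\le2d,$$
vanishes on affine functions. By \eqref{lx}, \eqref{e2} and \eqref{Z},
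$$\lambda_r\big(|Z(a')|+\omega|Z(b')|\big)\le C\big(|e_{a'}|+|e_{b'}|\big)\le Ct^{3/4}\le Cs/K,$$
whereas $\lambda_r|Z(r)|\ge s/2$. Thus $\lambda_r|LZ|\ge s/4$.

For dyadic $\eta\le\frac18$, let $Z_\eta$ be the piecewise affine interpolant of $Z$ at the nodes $\eta\Z\cap[a',b']$, with its first and last pieces prolonged to $a'$ and $b'$. Then $Z_\eta\to Z$ uniformly on $[a',b']$. Let $Z_{1/4}$ be the affine function given by the first piece of $Z_{1/8}$, and put $D_\eta=Z_\eta-Z_{2\eta}$. Then $LZ=\sum_\eta LD_\eta$, and
\begin{equation}\label{D}
|D_\eta(\xi)|+\eta|D_\eta'(\xi)|\le C\max\big\{|\delta_\Delta Z|:\ \Delta\subset[\xi-16\eta,\xi+16\eta]\text{ of step }\eta\big\}.
\end{equation}
For $\eta=\frac18$ this holds because $D_\eta$ vanishes on its first piece and there are at most $17$ nodes. For smaller $\eta$, the value of $D_\eta$ is $0$ at a node of $2\eta\Z$ and $-\frac12\delta_\Delta Z$ midway between two such nodes. At a first or last node outside $2\eta\Z$ it is $\delta_\Delta Z+\frac12\delta_{\Delta'}Z$, where $\Delta,\Delta'$ are the two nearest triples.

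Let $\kappa_\Delta=\min_\Delta\kappa$. By \eqref{D}, $|D_\eta(r)-D_\eta(a')|$ is at most $C\min\{1,d/\eta\}$ times the largest $|\delta_\Delta Z|$ with $\Delta\subset[a',r+16\eta]$. These triples have $\kappa_\Delta\ge c\min\{1,d/\eta\}$. All triples have $\kappa_\Delta\ge d/2\ge\omega/4$. Consequently
$$|LD_\eta|\le C\max_{\Delta\text{ of step }\eta}\kappa_\Delta|\delta_\Delta Z| .$$
Finally, $\delta_\Delta Z=-J_\Delta'(q)$, and $\lambda_r\kappa_\Delta\le C\Lambda_\Delta(q)$ by \eqref{lx} and \eqref{Z}. So
$$s\le C\sum_\eta\ \max_{\Delta\text{ of step }\eta}S_\Delta(q).$$
Since $\sum_\eta\eta^{1/8}<\infty$, some triple has $S_\Delta(q)\ge c\eta^{1/8}s$.
\end{proof}

We now use $J_\Delta\ge0$ to show that a given triple can detect only a few points. Fix $\Delta$ and drop it from the notation. Given $T>0$, call $q$ \emph{active} if
$$J(q)\le T,\qquad\Lambda(q)\ge K_0T^{\alpha/k},\qquad S(q)\ge K_0T^{1-1/k},\qquad\dist(Y(r,q),I)\le1 .$$
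For $\Theta\ge1$ define the upper semicontinuous function
$$S^*(y)=\sup\big\{S(q):\ q\text{ active},\ |y-Y(r,q)|\le\Theta S(q)/\lambda(r,q)\big\}.$$

\begin{claim}\label{pack}
If $K_0=K_0(k,M)$ is large enough, then $\int_\R(S^*)^p\,dy\le C\Theta T^{1+1/\alpha}$.
\end{claim}

\begin{proof}
Let $q$ be active, and write $\Lambda=\Lambda(q)$, $S=S(q)$. Consider
$$j(z)=J(q+\Lambda z),\qquad|z|\le z_0:=c\Lambda^{1/\alpha}.$$
Note that $z_0\ge T^{1/k}$ for large $K_0$. By \eqref{G2}, on this interval $|j''|\le8\Lambda$, $[j'']_\alpha\le C$, and $\lambda(r,q+\Lambda z)$ is within a factor $2$ of $\lambda(r,q)$. Also $j\ge0$, $j(0)\le T$ and $|j'(0)|=S$.

Let $\mu=\max\{j''(0),0\}$. Taylor's formula at $\pm z$ and $\pm z/2$ gives
$$Sz+|j'''(0)|z^3\le C_2(T+\mu z^2+z^k)\qquad(0<z\le z_0).$$
Here and below, $j'''(0)$ is omitted if $k\le3$. Taking $z=3C_2T/S\le T^{1/k}$, we find
\begin{equation}\label{mu}
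cK_0^2T^{\alpha/k}\le cS^2/T\le\mu\le8\Lambda .
\end{equation}
Taking next $z$ equal to a small multiple of $\mu^{1/\alpha}$, we find $|j'''(0)|\le C\mu^{1-1/\alpha}$. It follows that $j''\ge\mu/2$ on $[-R,R]$, where $R=c\mu^{1/\alpha}\le z_0$.

So $\{j\le T\}\cap[-R,R]$ is an interval. On it $\mu z^2/4\le T+S|z|$, and \eqref{mu} gives $|z|\le CT/S<R$. In other words, the component of $\{J\le T\}$ containing $q$ lies within $C\Lambda T/S$ of $q$, and no other component comes within $\Lambda R$ of $q$.

In each component $U$ that contains active points, choose an active point $q_U$ at which $S$ is largest. Let $S_U,\Lambda_U,R_U$ be the corresponding quantities, and $\lambda_U=\lambda(r,q_U)\ge\Lambda_U$. The intervals $\{|q-q_U|\le\Lambda_UR_U/2\}$ are disjoint. Their images under $Y(r,\cdot)$ are disjoint intervals, of lengths comparable to $\Lambda_UR_U/\lambda_U\le C$, each containing a point within distance $1$ of $I$. By \eqref{mu},
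\begin{equation}\label{sum}
\sum_U\frac{\Lambda_U}{\lambda_U}\Big(\frac{S_U^2}T\Big)^{1/\alpha}\le C .
\end{equation}
If $q\in U$ is active and $|y-Y(r,q)|\le\Theta S(q)/\lambda(r,q)$, then $S(q)\le S_U$ and, again by \eqref{mu},
$$|y-Y(r,q_U)|\le\frac{2\Theta S_U}{\lambda_U}+\frac{C\Lambda_UT}{\lambda_US_U}\le\frac{C\Theta\Lambda_UT}{\lambda_US_U}.$$
Hence $\int(S^*)^p\le C\Theta T\sum_U(\Lambda_U/\lambda_U)S_U^{p-1}$. Since $p-1=2/\alpha$, the claim follows from \eqref{sum}.
\end{proof}

\begin{proof}[Proof of Claim \ref{chord}]
For a triple $\Delta\subset[r-2,r+2]$ of step $\eta$, define $S_\Delta^*$ using $T=C_1t\eta$ and $\Theta=C\eta^{-1/8}$. Fix $K$ large in terms of $K_0$. For $y\in I$, the number $q$ in Claim \ref{witness} is then active for the triple found there. Thus
$$H(r,y)\le Kt^{1-1/k}+C\sup_\Delta\eta^{-1/8}S_\Delta^*(y)\qquad(y\in I).$$
There are at most $C/\eta$ triples of step $\eta$ in $[r-2,r+2]$, and $p(1-1/k)=1+1/\alpha$. By Claim \ref{pack},
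$$\int_IH^p\,dy\le Ct^{1+1/\alpha}+C\sum_\eta\eta^{-1-(p+1)/8}(t\eta)^{1+1/\alpha}.$$
The series converges, because $p+1=(2k-2)/\alpha\le6/\alpha$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{plane}]
The cases $k=2$ and $p=\infty$ follow from Claim \ref{contact}. Let $k>2$. It suffices to treat $p=k/(k-2)$, where the two exponents in the definition of $\gamma$ agree. Smaller $p$ then follow from H\"older's inequality, and larger $p$ by interpolation with $L^\infty$.

Cover $\supp h$ by finitely many open disks $D$ whose concentric dilates satisfy $\overline{4D}\subset\Omega$. By Claim \ref{contact}, it is enough to estimate $\nabla w_t$ on one such disk. Let $\chi\in C_c^\infty(4D)$ equal $1$ on $3D$. Let $\Psi$ be a smooth radial convex function that vanishes on $2D$, has positive definite Hessian outside $\overline{2D}$, and is quadratic near infinity. For a large constant $C_0$, the function $\tilde u=\chi u+C_0\Psi$ is strictly convex and superlinear on $\R^2$. It equals $u$ on $2D$ and satisfies the hypotheses of the previous subsection. Its gradient is a homeomorphism of $\R^2$.

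Let $x\in D$ and $P$ be as in Claim \ref{contact}. The set $E=\{|\nabla\tilde u-P|\le t\}$ is compact and connected. Since $P$ stays bounded, its diameter is at most some $\rho=\rho(t)\to0$ independent of $x$. For small $t$ it contains the points $x_i$, so $x$ lies in its convex hull. By a theorem of Fenchel \cite{fe}, every point in the convex hull of a compact connected plane set lies on a segment with both ends in that set. So $x$ lies on a $2t$-chord $[A,B]$ of $\tilde u$ of length at most $\rho$, and for a.e.\ such $x$,
$$|\nabla w_t(x)|\le|\nabla\tilde u(x)-\nabla\tilde u(A)|+2t .$$
The case $A=B$ contributes at most $2t$. Exchanging the coordinates if necessary, we need only consider chords of slope at most $1$ in absolute value, with left end $A$. The derivative of $\tilde u$ along the chord is monotone, so it varies by at most $2t$. Therefore
$$|\nabla w_t(x)|\le C\big(t+|\tilde u_y(x)-\tilde u_y(A)|\big).$$

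For dyadic $\ell\le\rho$, let $H_\ell(x)$ be the supremum of $|\tilde u_y(x)-\tilde u_y(A)|$ over the $2t$-chords through $x$ of slope at most $1$ in absolute value and horizontal length in $[\ell,2\ell]$. After dilation, these are the unit $(2t/\ell)$-chords of $\ell^{-2}\tilde u(\ell\,\cdot)$, a function that obeys the same bound $M$. With $\alpha=k-2$, Claim \ref{chord} gives
$$\int_DH_\ell^p\le C\ell^p(t/\ell)^{1+1/\alpha}=C\ell^{1/\alpha}t^{1+1/\alpha}.$$
Summing over $\ell$, we obtain
$$\|\nabla w_t\|_{L^p(D)}\le C\big(t+\rho^{1/k}t^{1-1/k}\big)=o(t^{1-1/k}).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
By Claim \ref{contact} and interpolation, it suffices to treat $p=1$. We use two standard facts \cite[Chapters 3, 6 and 7]{vdd}. First, a semialgebraic family of non-empty sets has a semialgebraic selection. Second, in a semialgebraic family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and open intervals, on each of which the member is $C^1$ and monotone.

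Fix an integer $N\ge1$. For small $t$, cover a fixed compact neighborhood of $\supp h$ in $\Omega$ by at most $Ct^{-n/N}$ closed cubes of side $t^{1/N}$, each meeting that neighborhood. On each cube $Q$, the Taylor polynomial $\pi_Q$ of $u$ of degree $N$ at the center satisfies
$$|u-\pi_Q|+|\nabla u-\nabla\pi_Q|\le C_3t .$$

Fix a line $x(y)=\bar x+ye$, where $e$ is a coordinate vector, and cubes $Q,Q_0,\dots,Q_n$. For $x(y)\in Q$, consider all $(x_0,\dots,x_n,\beta_0,\dots,\beta_n,P)$ with
$$x_i\in Q_i,\quad\beta_i\ge0,\quad\sum\beta_i=1,\quad\sum\beta_ix_i=x(y),\quad|\nabla\pi_{Q_i}(x_i)-P|\le(C_3+1)t .$$
Let $m(y)$ be the maximum of $|\partial_e\pi_Q(x(y))-P\cdot e|$ over this compact set, and $m(y)=0$ if the set is empty or $x(y)\notin Q$.

For any such configuration, convexity gives $u(z)-P\cdot z\ge u(x_i)-P\cdot x_i-Ct$ for all $z\in\Omega$. Hence the numbers $b_i=\pi_{Q_i}(x_i)-P\cdot x_i$ differ from one another by at most $Ct$, and
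$$J:=\sum\beta_i\pi_{Q_i}(x_i)-\pi_Q(x(y))\quad\text{satisfies}\quad|J|\le Ct .$$

Regard the line, the cubes, the coefficients of the polynomials and $(C_3+1)t$ as parameters. The maximizing configurations then form a semialgebraic family that depends only on $n$ and $N$. So the set of $y$ that admit a configuration splits into at most $C(n,N)$ points and open intervals with the following property. On each interval a maximizer can be chosen so that $J$, the $\beta_i$ and the coordinates of the $x_i$ are monotone $C^1$ functions of $y$.

Since $e=\sum(\beta_i'x_i+\beta_ix_i')$, differentiation gives
$$J'=P\cdot e-\partial_e\pi_Q(x(y))+\sum\beta_i'b_i+\sum\beta_i\big(\nabla\pi_{Q_i}(x_i)-P\big)\cdot x_i' .$$
As $\sum\beta_i'=0$, it follows that $m\le|J'|+Ct\sum(|\beta_i'|+|x_i'|)$. By monotonicity, $\int m\,dy\le Ct$.

By Claim \ref{contact}, $|\partial_ew_t|$ is bounded a.e.\ by $Ct$ plus the sum of the functions $m$ over all choices of the $n+2$ cubes. Integrating over the lines gives $\|\nabla w_t\|_{L^1}\le Ct^{1-n(n+2)/N}$, and $N$ is arbitrary.
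\end{proof}

\subsection{The examples}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write points as $(x,y)\in\R^{n-1}\times\R$. Let $h=-|x|^2\chi_0$, where $\chi_0\in C_c^\infty(\Omega)$, $0\le\chi_0\le1$, and $\chi_0=1$ on $W=\{|x|\le\frac12,\ |y|\le\frac12\}$.

As in \cite{liu}, strict convexity will come from a very flat term. Let $\psi(x)=\sum_i\psi_0(x_i)$, where $\psi_0$ is smooth and even, $\psi_0(0)=0$, and $\psi_0''>0$ away from $0$. We can choose $\psi_0$ so that $\max_{|x|\le\ell}\psi$ lies below any prescribed positive non-decreasing function of $\ell\in(0,1]$.

Let $g(x,\theta)\ge0$ be a $C^2$ function on $\{|x|<2\}\times\R$, convex in $x$, with $|g_{\theta\theta}|\le\frac12$. Put
$$u(x,y)=\psi(x)+\max_\theta\big\{\theta y-\tfrac12\theta^2+g(x,\theta)\big\}.$$
The maximum is attained at the unique solution $\theta$ of $y=\theta-g_\theta(x,\theta)$, and there $\nabla(u-\psi)=(\nabla_xg,\theta)$. So $u$ is $\Lip^k$ or smooth on $\bar\Omega$ whenever $g$ has that regularity. The function $u-\psi$ is convex, and strictly convex in $y$, so $u$ is strictly convex. For every $\theta$,
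\begin{equation}\label{minor}
u_t(x,y)\ge\theta y-\tfrac12\theta^2+\psi(x)+g(x,\theta)-t|x|^2\quad\text{in }\Omega,
\end{equation}
with equality at the points of $W$ where $y=\theta-g_\theta(x,\theta)$. In particular,
\begin{equation}\label{zero}
u_t(x,\theta)=\tfrac12\theta^2+\psi(x)-t|x|^2\qquad\text{if }(x,\theta)\in W\text{ and }g(x,\theta)=0 .
\end{equation}

In (a) and (b) we take $g=a(\theta)|x|^2$. Suppose that $\ell\le\frac14$ and that $\psi\le t\ell^2/2$ on $\{|x|\le2\ell\}$. Then, at points of $W$ with $|x|\le\ell$,
\begin{equation}\label{osc}
w_t\big(x,\theta-a'(\theta)|x|^2\big)=0\ \text{ if }a(\theta)\ge t,\qquad w_t(x,\theta)\ge\tfrac12t\ell^2\ \text{ if }a(\theta)=0 .
\end{equation}
In the first case the right side of \eqref{minor} is convex. In the second, $u_t^{**}(x,\theta)$ is at most the mean of the two values $u_t(x\pm\ell e_1,\theta)$, and we apply \eqref{zero}.

\medskip
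(a) Take $a(\theta)=\theta^2/16$. Choose a continuous, strictly increasing $\ell(t)$ with $\ell(0)=0$ and $\ell(t)^{n+1}\ge\phi(t)$ for small $t$. Choose $\psi$ so that $\psi\le t\ell(t)^2/2$ on $\{|x|\le2\ell(t)\}$ for small $t$. Apply \eqref{osc} with $\theta=0$ and $\theta=4\sqrt t$. For each $|x|\le\ell=\ell(t)$, the function $w_t(x,\cdot)$ varies by at least $t\ell^2/2$ on $[0,4\sqrt t]$. By H\"older's inequality,
$$\|\partial_yw_t\|_{L^p}\ge c\,t\ell^2\,(\sqrt t)^{\frac1p-1}\,\ell^{\frac{n-1}p}\ge c\,t^{\frac12+\frac1{2p}}\phi(t).$$

\medskip
For (b) and (c) we take $g=\sum_{j\ge2}g_j$. Let $\ell_j=2^{-j}$ and $I_j=(2^{-j-1},2^{-j})$. Let $\chi_j\in C_c^\infty(I_j)$ be non-negative and equal to $1$ on the open middle third $I_j'$. The block $g_j$ will contain a factor $\epsilon_j\chi_j(\theta)$ and depend on a small parameter $\eta=\eta_j$. The number $\epsilon_j>0$ is fixed, independently of $\eta$, so that the $C^2$ and $\Lip^k$ norms of $g_j$ are at most $2^{-j}$.

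Let $\nu$ be the exponent of $t$ in (b) or (c). We will find $t_j$, tending to $0$ with $\eta_j$, such that
\begin{equation}\label{block}
\|\nabla w_{t_j}\|_{L^1}\ge c_jt_j^{\nu},
\end{equation}
provided $\psi$ is small enough on $\{|x|\le2\ell_j\}$ in terms of $j$ and $\eta_j$. Here $c_j>0$ depends neither on $\eta_j$ nor on the other blocks. This suffices: we choose each $\eta_j$ so small that $t_j\le1/j$ and $\phi(t_j)\le c_j$, and we choose $\psi$ last.

\medskip
(b) Take
$$g_j=\epsilon_j\chi_j(\theta)\,\eta^k\sin^2(\pi\theta/\eta)\,|x|^2,\qquad t_j=\epsilon_j\eta^k .$$
Let $|x|\le\ell_j$. By \eqref{osc}, $w_{t_j}(x,\cdot)$ vanishes on $I_j'\cap\eta(\Z+\frac12)$ and is at least $t_j\ell_j^2/2$ on $I_j'\cap\eta\Z$. Its variation is thus at least a constant, depending on $j$, times $t_j/\eta$. This is \eqref{block} with $\nu=1-1/k$.

\medskip
(c) We make the convex set $\{g(\cdot,\theta)=0\}$ protrude in many different directions, one after another, as $\theta$ varies. Put $X=x/\ell_j$. Let $\mathcal N$ be a maximal $\frac14\sqrt\eta$-separated subset of the unit sphere of $\R^{n-1}$. Let $\omega_1,\dots,\omega_N$ be $5\sqrt\eta$-separated points of that sphere, with $N$ comparable to $\eta^{-(n-2)/2}$. For $\omega\in\mathcal N$ set
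$$a_\omega(\theta)=\sin^2\Big(\pi\Big(\frac\theta\eta-\frac iN\Big)\Big)\quad\text{if }|\omega-\omega_i|\le2\sqrt\eta,$$
and $a_\omega=1$ if there is no such $i$. Let $\zeta\ge0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\begin{gather*}
b_\omega(X)=(X\cdot\omega-1+\eta)_+^k\ \zeta\Big(\frac{|X|^2-1}\eta\Big),\\
\Phi(X,\theta)=(|X|^2-1)_+^k+c_0\sum_{\omega\in\mathcal N}a_\omega(\theta)b_\omega(X),\qquad g_j=\epsilon_j\chi_j(\theta)\Phi(X,\theta).
\end{gather*}
On the support of $b_\omega$ we have $|X-\omega|\le2\sqrt\eta$ and $0\le X\cdot\omega-1+\eta\le2\eta$. So these supports have bounded overlap, and $\Phi$ is locally bounded in $\Lip^k$, uniformly in $\eta$.

We check that $\Phi$ is convex in $X$. Outside the shell $\eta\le|X|^2-1\le2\eta$, every term has non-negative Hessian. Inside it, the second derivative of $(|X|^2-1)^k$ in a direction $e$ is at least
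$$\eta^{k-2}(X\cdot e)^2+\eta^{k-1}|e|^2 .$$
That of $b_\omega$ is at most $C$ times this quantity in absolute value, because $(\omega\cdot e)^2\le2(X\cdot e)^2+8\eta|e|^2$ on its support. So $\Phi$ is convex in $X$ for a small $c_0=c_0(n,k)$.

Suppose first that $\theta\in I_j'\cap\frac\eta N(\Z+\frac12)$. Then $a_\omega(\theta)\ge N^{-2}$ for every $\omega$. If $1-\frac32\eta\le|X|^2\le1+\eta$, the point $\omega\in\mathcal N$ nearest to $X/|X|$ satisfies $X\cdot\omega\ge|X|(1-\eta/32)$, so $b_\omega(X)\ge(\eta/16)^k$. If $|X|^2\ge1+\eta$, then $\Phi\ge\eta^{k-1}(|X|^2-1)$. Hence, for some $c_1=c_1(n,k)>0$ and all $X$,
$$\Phi(X,\theta)\ge c_1\eta^{k-1}N^{-2}\big(|X|^2-1+\tfrac32\eta\big).$$
Put $\tau=c_1\epsilon_j\eta^{k-1}N^{-2}$ and $t=t_j=\tau/\ell_j^2$. Then $g(x,\theta)-t|x|^2\ge-\tau(1-\frac32\eta)$ for all $x$, and \eqref{minor} gives
\begin{equation}\label{high}
u_t^{**}(x,\theta)\ge\tfrac12\theta^2-\tau+\tfrac32\tau\eta .
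\end{equation}

Suppose next that $\theta\in I_j'\cap\frac\eta N\Z$. Then $\theta/\eta-i/N\in\Z$ for some $i$, and so $\Phi(\omega_i,\theta)=0$. Also $\Phi=0$ wherever $|X|\le1-\eta$. For $\eta\le\frac18$, any $X$ with $|X|\le\frac14$ can be written as $\beta\omega_i+(1-\beta)X_1$ with $|X_1|=1-\eta$ and $\frac13\le\beta\le1$. If $\psi\le\tau\eta/12$ on $\{|x|\le\ell_j\}$, then \eqref{zero} at $\omega_i$ and $X_1$ gives
\begin{equation}\label{low}
u_t^{**}(x,\theta)\le\tfrac12\theta^2-\tau+\big(\tfrac43+\tfrac1{12}\big)\tau\eta\qquad(|X|\le\tfrac14).
\end{equation}

For $|X|\le\frac14$, the quantity $u_t(x,\theta)-\frac12\theta^2$ is independent of $\theta\in I_j$, by \eqref{zero}. By \eqref{high} and \eqref{low}, $w_t(x,\cdot)$ therefore varies by at least $\tau\eta/12$ between consecutive points of $I_j'\cap\frac\eta{2N}\Z$. So $\|\nabla w_t\|_{L^1}$ is at least a constant, depending on $j$, times $\tau N$. Up to factors bounded above and below independently of $\eta$, we have $t\approx\eta^{k+n-3}$ and $\tau N\approx t^{1/2}\eta^{(k-1)/2}$. This is \eqref{block} with $\nu=\frac12+\frac{k-1}{2(k+n-3)}$.
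\end{proof}

\end{document}
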